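# Constant-Depth Simulation of FlowAR Models: All Scales and the Exact Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowAR generates an $n\times n$ token map by integrating a flow at each of $\log n+1$ scales. Cao et al. placed it in uniform $\mathsf{TC}^0$ when there are $O(1)$ scales and each flow is replaced by one evaluation of the velocity network. We remove both restrictions for models of limited width with bounded weights and activations.

With $O(1)$ scales, any number of Euler steps, and even the exact flow, can be simulated in uniform $\mathsf{TC}^0$ to error $2^{-\mathrm{polylog}(n)}$. The closest earlier result for many steps requires a constant margin. With all $\log n+1$ scales, constant head dimension, and polylogarithmic width and norms, the same accuracy is reached by uniform threshold circuits of constant depth and quasi-polynomial size. The simulation also gives an almost quadratic time algorithm, and an unconditional proof that these models cannot recognize mirror symmetry. Hardness results show why assumptions on norms and width are needed.

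## 1 Introduction

Visual autoregressive models produce an image from coarse to fine. In FlowAR [RYH+24], the side length starts at $1$ and doubles at each scale. A transformer computes a conditioning map from the earlier scales. A flow-matching network then moves noise to the next token map along an ordinary differential equation.

Cao et al. [CGK+25] asked whether this flow adds expressive power. Their main theorem puts FlowAR in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. It assumes $K=O(1)$ scales, and its model calls the velocity network once per scale. The proof adds up the depths of the layers, so for $K$ scales and $T$ solver steps it gives depth $O(KT)$.

Zhang et al. [ZGG+26] later removed the dependence on $T$ for a single flow with a constant Lipschitz bound and a constant decision margin. Their depth grows with the accuracy and the Lipschitz bound, and it adds up across scales. This leaves the following question:

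> *Does FlowAR still have constant depth when it uses every scale and integrates its flows accurately?*

We show that it does, provided the model is bounded and not too wide. Below, $c$ is the number of channels and $d\le c$ is the head dimension. The number $M$ bounds the weights and activations (Definition 4.4). The target error is $2^{-p}$, and $T=\infty$ denotes the exact flow.

Our contributions are as follows.

- **Any number of steps in $\mathsf{TC}^0$.** Let $K,M=O(1)$, $c\le 2^{\log^{1-\delta}n}$, $d\le\log^{1-\delta}n$ and $p\le\mathrm{polylog}(n)$. Then FlowAR is in uniform $\mathsf{TC}^0$ for every $T\le\infty$. (Theorem 5.8)
- **Any number of scales in constant depth.** Let $B=\max\{M,K,c,p\}$. For every $T\le\infty$, FlowAR has uniform threshold circuits of absolute constant depth and size $\mathrm{poly}(n)\,2^{B^{O(d)}}$. For constant $d$, this is quasi-polynomial when $B\le\mathrm{polylog}(n)$, which covers all scales. It is polynomial when $B$ is a small power of $\log n$. (Theorem 5.9)
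- **An unconditional limitation.** Recognizing mirror symmetry of $m\times m$ images, an $\mathsf{AC}^0$ task, requires $d\log B=\Omega(\log m)$. (Theorem 6.1)
- **Hardness outside these regimes.** The model of [CGK+25] with all scales computes every function in $\mathsf{TC}^1$. With large weights and many steps, one scale with 16 channels is $\mathsf P$-hard. (Theorem 6.2)
- **Efficiency.** All scales and the exact flow can be approximated in time $n^{2+o(1)}$ whenever $d\log B=o(\log n)$. (Theorem 7.1)

The circuit bound of [CGK+25] allows arbitrary weights and $c\le n$, and our upper bounds do not. Theorem 6.2 shows that, in that generality, allowing all scales or many steps would collapse complexity classes. For the full sequence of scales we obtain quasi-polynomial size and do not claim polynomial size.

**Roadmap.** Section 2 reviews earlier work, and Section 3 recalls facts about circuits. Section 4 defines the model. Section 5 proves the upper bounds, and Section 6 gives the lower bounds. Section 7 treats running time, and Section 8 concludes.

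## 2 Related Work

**Flow-based and diffusion-based models.** The layer-by-layer method of [CGK+25] has also been applied to VAR [KLL+25] and to MeanFlow [CCSZ25], where the depth is linear in the number of steps. Liu [Liu25] gives a $\mathsf{TC}^0$ bound for diffusion with an exact score and a constant probability gap.

The closest work is [ZGG+26]. It uses parallel Picard iteration to decide with a constant margin in $O(L)$ rounds, where $L$ is the Lipschitz bound of the field. This gives non-uniform $\mathsf{TC}^0$ for $L=O(1)$ and $\mathsf{TC}^k$ for $L=O(\log^k n)$. For error $2^{-p}$, the Picard error bound requires about $p/\log p$ rounds even when $L=O(1)$.

That result holds at any polynomial width, and its authors show that the dependence on $L$ is tight for general fields. By using the structure of FlowAR, we remove the dependence of the depth on $p$ in Theorem 5.8, and on $p$, $L$ and $K$ together in Theorem 5.9.

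**Circuit complexity.** Transformers of constant depth are in uniform $\mathsf{TC}^0$ [MS23, Chi24]. As in [Chi24], we measure error against the exact real-valued model. Deep transformers and iterated vector fields are known to simulate circuits and machines [MS25, Liu25, ZGG+26, Bou26]. Theorem 6.2 carries out such simulations with the layers of FlowAR. The argument for Theorem 6.1 follows communication bounds for kernel attention [SHT24] and for attention with finite-precision logits [HYB+24].

**Techniques.** We use several known ideas.

- Factoring attention through a polynomial approximation of $\exp$ is due to Alman and Song [AS23].
- Extrapolating from a few short Euler steps is the idea of projective integration [GK03].
- Lemma 5.4 uses the blocking argument of [Nep70].
- Lemma 5.5 is a black-box form of arithmetic depth reduction [VSBR83, AV08]. It combines Carleman linearization [Car32] with the lifting of power series solutions [BK78].
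- Guessing the answers to adaptive counting queries is standard for the counting hierarchy [Tor91].

## 3 Preliminary

### 3.1 Notations

Vectors are rows, and $\|\cdot\|$ is the largest modulus of an entry. We write $\circ$ for the entrywise product and $\operatorname{avg}$ for the arithmetic mean. Logarithms have base 2. The hidden constants in $M^{O(1)}$ and $B^{O(d)}$ are absolute. A quantity is **small** if it is $2^{O(\log^{1-\delta}n)}$ for some constant $\delta\in(0,1)$.

We use Cauchy's estimate in the following form. A holomorphic map bounded by $V$ on a complex ball of radius $2r$ is $(V/r)$-Lipschitz on the concentric ball of radius $r$. This holds in every dimension, by restriction to complex lines.

### 3.2 Circuit Complexity Class

A threshold circuit has NOT gates and unbounded fan-in AND, OR and MAJORITY gates. Uniform $\mathsf{TC}^0$ is the class of functions computed by $\mathsf{DLOGTIME}$-uniform threshold circuits of constant depth and polynomial size.

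**Lemma 3.1** (Uniformity, [BIS90]). *Uniform $\mathsf{TC}^0$ coincides with first-order logic with majority quantifiers and the BIT predicate. It is closed under a constant number of compositions and under polynomially many parallel calls. It is contained in logarithmic space.*

**Lemma 3.2** (Rational operations in $\mathsf{TC}^0$, [HAB02] and Lemma 5 of [Chi24]). *Represent rationals as pairs of binary integers. Iterated addition, iterated multiplication, division, comparison and integer part are computable exactly in uniform $\mathsf{TC}^0$.*

## 4 Model Formulation for FlowAR Architecture

We use the layers of [CGK+25] with scale factor 2. We add a head dimension $d$ and a normalization constant $\kappa\in[0,1]$. Their layers are the case $d=c$, $\kappa=0$.

### 4.1 Layers

Let $2^{K-1}$ divide $n$, and let $G_i=\{0,\dots,n/2^{K-i}-1\}^2$ for $i\in[K]$. A token map $X$ assigns a vector $X_u\in\mathbb R^c$ to each position $u$.

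**Definition 4.1** (Basic layers).

- **Up-sampling.** For a kernel $\rho$ with $|\rho|\le1$,
$$\phi(X)_{(a,b)}=\sum_{s,t=-1}^{2}\rho(s)\rho(t)X_{(\lfloor a/2\rfloor+s,\lfloor b/2\rfloor+t)}.$$
Positions outside the grid contribute zero.
- **Attention.** For $W_Q,W_K\in\mathbb R^{c\times d}$, put $a_u=X_uW_Q$ and $b_w=X_wW_K$. Then
$$\mathsf{Attn}(X)_u=\frac{\sum_w e^{\langle a_u,b_w\rangle}X_wW_V}{\sum_w e^{\langle a_u,b_w\rangle}}.$$
- **Feed-forward layer.** $\mathsf{FFN}(X)_u=X_u+\mathrm{ReLU}(X_uW_1+b_1)W_2+b_2$.
- **Layer normalization.** $\mathsf{LN}(X)_u=(X_u-\bar X_u\mathbf 1)(\sigma_u^2+\kappa)^{-1/2}$, where $\bar X_u$ and $\sigma_u^2$ are the mean and variance of the entries of $X_u$.

**Definition 4.2** (Flow-matching layer). A *state* $x$ has tokens $x_u=(\hat Y_u,F_u,t_u)\in\mathbb R^{2c+1}$. Set
$$\begin{aligned}
(\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma_1,\gamma_2)_u&=(\hat Y_u+t_u\mathbf 1)W_3+b_3,\\
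F'&=\alpha_1\circ\mathsf{Attn}(\gamma_1\circ\mathsf{LN}(F)+\beta_1),\\
\mathsf{NN}(x)&=\alpha_2\circ\big((\gamma_2\circ\mathsf{LN}(F')+\beta_2)W_4+b_4\big).
\end{aligned}$$
Here $W_3$ is $c\times6c$, and $W_V,W_1,W_2,W_4$ are $c\times c$. The *field* is $v(x)=(0,\mathsf{NN}(x),1)$.

### 4.2 Inference of FlowAR Architecture

**Definition 4.3** (Inference). The inputs are a map $Z_{\rm init}$ on $G_1$ and noise maps $F_i^0$ on $G_i$. Every layer at every scale has its own parameters. For $i=1,\dots,K$, do the following.

- **Autoregressive step.** Form $Z_i=(Z_{\rm init},\phi(Y_1),\dots,\phi(Y_{i-1}))$ on $G_1\sqcup\dots\sqcup G_i$. Let $\hat Y_i$ be the restriction of $\mathsf{FFN}(\mathsf{Attn}(Z_i))$ to $G_i$.
- **Flow, $T=0$.** For a given $t_i\in[0,1]$, put $Y_i=\mathsf{NN}(\hat Y_i,\ t_i\hat Y_i+(1-t_i)F_i^0,\ t_i)$. This is the model of [CGK+25].
- **Flow, $1\le T<\infty$.** Starting from $(\hat Y_i,F_i^0,0)$, apply $x\mapsto x+v(x)/T$ exactly $T$ times. Let $Y_i$ be the $F$-part of the result.
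- **Flow, $T=\infty$.** From the same state, solve $\dot x=v(x)$ on $[0,1]$. Let $Y_i$ be the $F$-part of $x(1)$.

The output is $Y_K$. An *instance* lists $T$, the parameters and the inputs, as rationals of $\mathrm{poly}(n)$ bits. Our circuits take the whole instance as input.

**Definition 4.4** (Bounded instance). Let $M\ge2$ be an integer. A real state $x$ is *$M$-regular* if $\|x\|\le M$ and both normalizations in $\mathsf{NN}(x)$ have $\sigma_u^2+\kappa\ge1/M$ at every position. An instance is *$M$-bounded* if the following hold.

- **Part 1.** Every bias has norm at most $M$. Every weight matrix has absolute column sums at most $M$. The entries of each $W_Q$ have absolute sum at most $M$.
- **Part 2.** The maps $Z_{\rm init}$, $F_i^0$ and $Y_i$ have norm at most $M$.
- **Part 3.** The exact run is defined and evaluates $\mathsf{NN}$ only at $M$-regular states.

The variance condition is automatic when $\kappa\ge1/M$. Entries bounded by $R$, as assumed in the efficiency theorem of [CGK+25], satisfy Part 1 with $M=\lceil c^2R\rceil$.

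### 4.3 Approximate Layers

**Definition 4.5** (Surrogate). Let $g$ be a positive integer and $H$ a power of 4. The *surrogate* of a layer replaces $e^s$ by its degree-$g$ Taylor polynomial at $0$. It also replaces $y^{-1/2}$ by its degree-$g$ Taylor polynomial at $H$. Both polynomials have rational coefficients.

By the multinomial theorem, surrogate attention at position $u$ equals
$$\frac{\sum_{|\nu|\le g}\frac{a_u^\nu}{\nu!}\operatorname{avg}_w\big(b_w^\nu X_wW_V\big)}{\sum_{|\nu|\le g}\frac{a_u^\nu}{\nu!}\operatorname{avg}_w\big(b_w^\nu\big)},\qquad \nu\in\mathbb N^d.\tag{1}$$
We call these averages the *moments*. There are at most $(c+1)(g+1)^d$ scalar moments. The surrogate field therefore has the form
$$\tilde v(x)_u=f\big(x_u,\operatorname{avg}_w\psi(x_w)\big).\tag{2}$$
Here $\psi$ is a polynomial map, and the only division in $f$ is the one in (1).

## 5 Complexity of FlowAR Architecture

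Section 5.1 reduces each flow to a few blocks of Euler steps. Sections 5.2–5.4 compute one block in $\mathsf{TC}^0$. Section 5.5 compresses all long-range interaction into a short transcript. Section 5.6 proves the main theorems. All instances in this section are $M$-bounded.

### 5.1 Error Propagation Analysis

The three lemmas here are proved in Appendix A.

**Lemma 5.1** (Regularity of the layers). *There are integers $H,L=M^{O(1)}$, with $L\ge30M$, such that the following hold.*

- **Part 1.** *Every real state within $1/L$ of an $M$-regular state is $2M$-regular.*
- **Part 2.** *On the closed complex ball of radius $1/L$ around a $2M$-regular state, $v$ is holomorphic and $L$-Lipschitz, and $\|v\|\le L-1$.*
- **Part 3.** *Let $j\ge1$ and $g\ge Lj$. On the same ball, the denominators in (1) are nonzero and $\|\tilde v-v\|\le2^{-j}$. At real points this bound persists if the moments are perturbed by at most $2^{-g}$ and the parameters are rounded toward zero by at most $c^{-2}2^{-g}$.*
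- **Part 4.** *On real inputs of norm at most $2M$, the autoregressive step is $L$-Lipschitz, and its surrogate satisfies the error bounds of Part 3.*

Put $q=p+2L(K+1)$. For $T\ge1$, put
$$T^*=\min\{T,2^q\},\qquad h=1/T^*,\qquad \Psi(x)=x+hv(x).$$
Cut the $T^*$ steps into consecutive *blocks* of length $\max\{1,\lfloor T^*/(12L^2)\rfloor\}$, the last possibly shorter. There are at most $24L^2$ blocks. Each block length $k$ satisfies $k=1$ or $kh\le1/(12L^2)$.

A *stage* is an autoregressive step, a block $x\mapsto\Psi^k(x)$, or the single evaluation of $\mathsf{NN}$ when $T=0$.

**Lemma 5.2** (Error of a staged run). *Round the inputs and the $t_i$ to within $2^{-q}$. Carry out each stage to within $2^{-q}$ on the values computed so far. Then every flow stage starts at a $2M$-regular state, and the output is within $2^{-p}$ of $Y_K$.*

The next lemma says that the first few steps of a block determine its endpoint to high accuracy.

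**Lemma 5.3** (Extrapolation of a block). *Let $x$ be $2M$-regular, let $k,D\ge1$, and suppose $kh\le1/(12L^2)$. Let $\hat v$ be $v$, or $\tilde v$ with $g\ge L$. Define*
$$x_0(z)=x,\qquad x_{l+1}(z)=x_l(z)+zh\,\hat v(x_l(z)).$$
*Let $P(l)$ be the sum of the Taylor coefficients of $x_l(z)$ at $z=0$ of orders $0,\dots,D$. For $0\le l\le D$, let $\lambda_l=\prod_{0\le j\le D,\ j\ne l}\frac{k-j}{l-j}$.*

- **Part 1.** $\|x_k(1)-\sum_{l=0}^D\lambda_lP(l)\|\le2^{-D}$.
- **Part 2.** *If $k\ge D$, then $\|x_k(1)-\sum_{l=0}^D\lambda_lx_l(1)\|\le2^{-D}$ and $\sum_l|\lambda_l|\le(2k)^D$.*

### 5.2 Computing Iterated Matrix Products in $\mathsf{TC}^0$

**Lemma 5.4** (Iterated products). *A product of $\mathrm{polylog}(n)$ rational matrices of small dimension is computable in uniform $\mathsf{TC}^0$. For $D\le\mathrm{polylog}(n)$, so are products of $\mathrm{polylog}(n)$ elements of $\mathcal R=\mathbb Q[z]/(z^{D+1})$, and inverses of units of $\mathcal R$.*

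*Proof.* Let the dimension be $2^{O(\log^{1-\delta}n)}$. Split the factors into groups of $\lceil\log^\delta n\rceil$ consecutive matrices. An entry of the product of one group is a sum of $\mathrm{poly}(n)$ products of rationals, so Lemma 3.2 applies. A constant number of such rounds leaves one matrix.

Multiplication by an element of $\mathcal R$ is a matrix of dimension $D+1$, which handles products in $\mathcal R$. For inverses, use $(1-y)^{-1}=\sum_{j\le D}y^j$ for $y\in z\mathcal R$. ∎

### 5.3 Computing Triangular Fixed Points in $\mathsf{TC}^0$

Give each variable $y_1,\dots,y_b$ a *grade* in $[D]$. The grade of a monomial is the sum of the grades of its factors. The grade of a polynomial is the largest grade of its monomials.

A polynomial map $\Phi:\mathbb Q^b\to\mathbb Q^b$ is *triangular* if each $\Phi_i$ has smaller grade than $y_i$. Such a map has a unique fixed point, which can be found one grade at a time. We now find it in a constant number of rounds.

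**Lemma 5.5** (Triangular fixed points). *Let $b$ be small and $D\le\mathrm{polylog}(n)$. Let $\Phi$ be a triangular map that may depend on an auxiliary input. If $\Phi$ can be evaluated exactly at rational points in uniform $\mathsf{TC}^0$, then its fixed point is computable exactly in uniform $\mathsf{TC}^0$.*

*Proof.* Let $b=2^{O(\log^{1-\delta}n)}$ and $\tau=\lceil\log^{\delta/2}n\rceil$. Suppose that the coordinates of the fixed point of grade less than $\ell$ are known. This is vacuous for $\ell=1$. We compute those of grade less than $\ell\tau$.

**Step 1: restriction.** Substitute the known values. This gives a triangular map $\Phi'$ on the variables with grades in $[\ell,\ell\tau)$. After $j$ iterations of $\Phi'$ from any point, the coordinates of grade less than $\ell+j$ are correct. Hence the $D$-th iterate of $\Phi'$ is constant, and its value is the vector we want.

**Step 2: linearization.** Let $\mathcal P$ be the space of polynomials in these variables of grade less than $\ell\tau$. Every variable has grade at least $\ell$, so every member of $\mathcal P$ has ordinary degree less than $\tau$. Thus $\dim\mathcal P\le(b+1)^\tau$, which is small. The space contains each variable. Substituting $\Phi'$ does not raise the grade, so $\varphi(y)\mapsto\varphi(\Phi'(y))$ is a linear map $C:\mathcal P\to\mathcal P$.

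**Step 3: the matrix of $C$.** Index monomials by sorted tuples of variables. An entry of $C$ is the coefficient of a monomial $y^\beta$ in $\Phi'(y)^\alpha$. Set the variables absent from $y^\beta$ to zero. What remains has fewer than $\tau$ variables and degree less than $\tau$.

Evaluate this polynomial at all points with coordinates in $\{0,\dots,\tau-1\}$ and interpolate. There are at most $\tau^\tau\le\mathrm{poly}(n)$ points. Each interpolation weight is a product of coefficients of univariate Lagrange polynomials, and each such coefficient is a sum of at most $2^\tau$ explicit products. So all entries of $C$ are computable in parallel in uniform $\mathsf{TC}^0$.

**Step 4: powering.** Compute $C^D$ by Lemma 5.4. By Step 1, $C^Dy_i$ is the constant polynomial equal to coordinate $i$ of the fixed point.

Each round multiplies $\ell$ by $\tau$. Since $D\le\mathrm{polylog}(n)$, a constant number of rounds suffices. ∎

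### 5.4 Computing a Block of Euler Steps in $\mathsf{TC}^0$

A state can have $n^2$ tokens, which is too many for Lemma 5.5. We apply the lemma twice, first inside each token and then to the moments.

**Lemma 5.6** (Block computation in $\mathsf{TC}^0$). *Let $M=O(1)$, let $c$ be small, let $d\le\log^{1-\delta}n$, and let $q\le\mathrm{polylog}(n)$. Given a rational $2M$-regular state $x$ and a length $k$ with $kh\le1/(12L^2)$, the state $\Psi^k(x)$ is computable to within $2^{-q-1}$ in uniform $\mathsf{TC}^0$.*

*Proof.* Put $D=q+2$ and $g=LD$. The number of moments is small, since $(g+1)^d=2^{O(\log^{1-\delta}n\,\log\log n)}$.

Use Lemma 5.3 with $\hat v=\tilde v$. The first $k$ Euler steps for $v$ and for $\tilde v$ stay within $1/L$ of $x$. By Lemma 5.1,
$$\|x_k(1)-\Psi^k(x)\|\le kh\,e^{Lkh}\,2^{-D}\le2^{-D}.$$
By Part 1 of Lemma 5.3 and Lemma 3.2, it is now enough to compute $x_0(z),\dots,x_D(z)$ exactly over $\mathcal R=\mathbb Q[z]/(z^{D+1})$.

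Let $m=\operatorname{avg}_u\psi(x_u)$. Write token $u$ of $x_l(z)$ as $x_u+\xi_{u,l}$, and write the moments of $x_l(z)$ as $m+\mu_l$. The entries of $\xi_{u,l}$ and $\mu_l$ lie in $z\mathcal R$. By (2), for $0\le l\le D$,
$$\xi_{u,l}=zh\sum_{l'<l}f(x_u+\xi_{u,l'},\ m+\mu_{l'}),\tag{3}$$
$$\mu_l=\operatorname{avg}_u\psi(x_u+\xi_{u,l})-m.\tag{4}$$
Treat the coefficients of $\xi$ and $\mu$ as unknowns, and give each coefficient of $z^j$ grade $j$.

The map $f$ is rational and regular at $(x_u,m)$. Its Taylor expansion shows that the $z^j$-coefficient of $f(x_u+\xi_{u,l},m+\mu_l)$ is a polynomial in the unknowns whose monomials all have grade exactly $j$. The same holds for $\psi$.

Both maps can be evaluated over $\mathcal R$ in uniform $\mathsf{TC}^0$ by Lemmas 3.2 and 5.4. They consist of a constant number of rounds of iterated sums and of products of $\mathrm{polylog}(n)$ factors, with one inversion in $f$. The inverted element is a unit by Part 3 of Lemma 5.1.

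**Step 1: one token.** Fix $u$ and arbitrary rational values for the coefficients of $\mu$. Because of the factor $z$, system (3) is triangular in the $O(cD^2)$ coefficients of $\xi_u$. Lemma 5.5 computes its solution $\xi_u(\mu)$, for all $u$ in parallel. By induction on $j$ in (3), the $z^j$-coefficient of $\xi_{u,l}(\mu)$ is a polynomial in $\mu$ of grade at most $j-1$.

**Step 2: the moments.** Substitute $\xi_u(\mu)$ into (4), obtaining an equation $\mu=\Phi(\mu)$. For $j\ge1$, each monomial in the $z^j$-coefficient of the right side of (4) has grade $j$ and contains at least one coefficient of $\xi$. Substitution lowers the grade of every such factor. Thus $\Phi$ is triangular.

The map $\Phi$ has a small number of variables, and Step 1 evaluates it in uniform $\mathsf{TC}^0$. Lemma 5.5 therefore gives $\mu$. One more application of Step 1 gives $\xi$. ∎

### 5.5 Computing All Scales from a Short Transcript

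Call each $u\in G_K$ a *site*. Its *ancestor* in $G_i$ is $\lfloor u/2^{K-i}\rfloor$. Its *window* in $G_i$ consists of the positions at $\ell_\infty$-distance at most 4 from that ancestor.

**Lemma 5.7** (Transcript). *Let $B\ge\max\{M,K,c,p\}$. There are a fixed polynomial-time algorithm $\mathcal A$ and an integer $s$, with $B\le s\le B^{O(d)}$, such that the following hold for every $T$.*

- **Part 1.** *Each site $u$ has an $s$-bit view $V_u$, computable in uniform $\mathsf{TC}^0$ from the instance and $1^s$. It depends on $Z_{\rm init}$ and the noise only through their entries in the windows of $u$.*
- **Part 2.** *Define*
$$\pi_j=\big\lfloor\operatorname{avg}_{u\in G_K}\mathcal A(V_u,\pi_1,\dots,\pi_{j-1})\big\rfloor,\qquad j\in[s].\tag{5}$$
*The values of $\mathcal A$ in (5) are integers of modulus less than $2^s$. The vector $\mathcal A(V_u,\pi_1,\dots,\pi_s)$ is within $2^{-p}$ of token $u$ of $Y_K$.*

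*Proof.* **Step 1: few attention calls.** Put $D=q+2$, $q'=D(D+1)$ and $g=L(q'+1)$. All three are $B^{O(1)}$. Round the parameters as in Lemma 5.1, and evaluate surrogates with moments accurate to $2^{-g}$. After rounding its result, each autoregressive step, evaluation of $\mathsf{NN}$, or Euler step has error at most $2^{-q'}$.

Consider a block of length $k>1$ starting at $x$. Perform its first $\min\{k,D\}$ steps. The exact iterates stay within $1/(12L)$ of $x$, and $(1+Lh)^k\le2$. By induction, the computed iterates stay in the ball of Lemma 5.1 and have error at most $2D2^{-q'}$.

If $k\le D$, the block is finished. Otherwise extrapolate by Part 2 of Lemma 5.3 with $\hat v=v$. Since $k\le2^q$, the error is at most
$$2^{-D}+(2k)^D\cdot2D\,2^{-q'}\le2^{1-D}=2^{-q-1}.$$
Round the result to $q+1$ fractional bits. By Lemma 5.2, this algorithm has final error at most $2^{-p}$. It makes $B^{O(1)}$ attention calls, so it uses $B^{O(d)}$ moments in total.

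**Step 2: locality.** Apart from the moments, only up-sampling mixes positions. Consider one coordinate. If $|j|\le4$, then position $a+j$ reads only positions between $\lfloor a/2\rfloor-3$ and $\lfloor a/2\rfloor+4$ of the previous scale. So the window of a site at one scale reads only its window at the previous scale.

Let $V_u$ contain:

- $B,M,K,c,d,p$, the number $\min\{T,2^q\}$, and the rounded parameters and times $t_i$;
- the last $K$ bits of each coordinate of $u$;
- the rounded inputs in the windows of $u$, with flags for positions outside the grid.

This is $B^{O(1)}$ bits, which we pad to $s$. From $V_u$ and the earlier moments, site $u$ can reproduce the algorithm of Step 1 on all its windows in time $B^{O(d)}$.

**Step 3: moments as averages over sites.** All positions of $G_j$ are ancestors of equally many sites. An average over $G_j$ is therefore an average over sites of the value at the ancestor. An average over $G_1\sqcup\dots\sqcup G_i$ is a combination of these with coefficients $4^j/\sum_{j'\le i}4^{j'}$.

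For each moment in turn, let $\mathcal A$ output the site's contribution, multiplied by $2^{g+1}$ and rounded down. This integer has $B^{O(1)}$ bits. Then $2^{-g-1}\pi_j$ is within $2^{-g}$ of the moment, as Step 1 requires. Unused rounds output zero. ∎

### 5.6 Circuit Complexity Bounds for FlowAR Architecture

**Theorem 5.8** (Any number of steps in $\mathsf{TC}^0$). *Fix $\delta\in(0,1)$. Consider $M$-bounded instances under the following constraints:*

- **Part 1.** $M=O(1)$ *and* $p\le\mathrm{polylog}(n)$.
- **Part 2.** $c\le2^{\log^{1-\delta}n}$ *and* $d\le\log^{1-\delta}n$.
- **Part 3.** $T\in\mathbb N\cup\{\infty\}$ *is arbitrary.*

*Then $Y_K$ is computable to within $2^{-p}$ by threshold circuits of size $\mathrm{poly}(n)$ and depth $O(K)$. For $K=O(1)$, it is computable to this accuracy in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$.*

*Proof.* Here $L=O(1)$ and $K\le\log n+1$. So there are $O(K)$ stages, and $q\le\mathrm{polylog}(n)$.

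Lemma 5.6 handles the blocks of length greater than one. For every other stage, evaluate the surrogate with $g=L(q+2)$ exactly, using Lemma 3.2. Round after each stage to $q+1$ fractional bits, which keeps all intermediate data of polynomial length. Each stage is then a uniform $\mathsf{TC}^0$ function with error at most $2^{-q}$. Lemma 5.2 bounds the final error. ∎

**Theorem 5.9** (Any number of scales in constant depth). *There are absolute constants $\Delta$ and $C$ with the following property. Let $B\ge\max\{M,K,c,p\}$ and $T\in\mathbb N\cup\{\infty\}$. On $M$-bounded instances, $Y_K$ is computable to within $2^{-p}$ by threshold circuits with:*

- *Depth: $\Delta$.*
- *Size: $\mathrm{poly}\big(n,\,2^{B^{Cd}}\big)$.*

*The computation is in uniform $\mathsf{TC}^0$ once the input is padded with $2^{B^{Cd}}$ bits. In particular, for $d=O(1)$:*

- **Part 1.** *If $M,c,p\le\mathrm{polylog}(n)$, then all $\log n+1$ scales are simulated in constant depth and size $2^{\mathrm{polylog}(n)}$.*
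- **Part 2.** *If $M,K,c,p\le(\log n)^{1/(Cd)}$, then the simulation is in uniform $\mathsf{TC}^0$.*

*Proof.* Take $s$ and $\mathcal A$ from Lemma 5.7. There are $2^{O(s^2)}$ candidate transcripts $(\pi_1,\dots,\pi_s)$ with all $|\pi_j|<2^s$. For each candidate, test all $s$ equations (5) in parallel, reading $\pi_1,\dots,\pi_{j-1}$ from the candidate.

The true transcript passes. Any other candidate fails at its first wrong entry. So an output bit is the OR, over all candidates $\pi$, of the condition that $\pi$ passes and that this bit of $\mathcal A(V_u,\pi)$ is 1.

The algorithm $\mathcal A$ runs in time $s^{O(1)}$. Each of its output bits is therefore an OR, over $2^{s^{O(1)}}$ computation tables, of an AND of local consistency checks. The sum, division and comparison in (5) have constant depth by Lemma 3.2. This gives the stated depth and size.

For uniformity, choose $C$ so that a transcript or a computation table has at most $B^{Cd}$ bits. Each is then coded by one position of the padded input, and its bits are read with BIT. The whole construction is one fixed first-order formula with majority quantifiers, and Lemma 3.1 applies. ∎

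## 6 Limits of FlowAR Architecture

### 6.1 An Unconditional Limitation

A $\mathsf{TC}^0$ upper bound excludes natural polynomial-time tasks only under unproved separations. The transcript excludes one outright.

Let $m=n/2^{K-1}$. Fix $T$, the parameters and the noise. Encode an $m\times m$ binary image in $Z_{\rm init}$, letting each token be any function of its position and its pixel. The model *recognizes* a set of images *with margin $2^{-p}$* if a designated output entry exceeds $2^{-p}$ on that set and is below $-2^{-p}$ on all other images.

**Theorem 6.1** (Mirror symmetry). *Let $m\ge10$ be even. Suppose a FlowAR model is $M$-bounded on all images and recognizes left-right symmetry with margin $2^{-p}$. Then $B=\max\{M,K,c,p\}$ satisfies $d\log B=\Omega(\log m)$, for every $T$.*

*Proof.* Alice and Bob each hold a string of $m(m-8)/2$ bits. Form an image whose eight middle columns are blank. Put Alice's string on the left and the mirror image of Bob's string on the right. The image is symmetric exactly when the strings are equal.

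A window has at most nine columns, so no window in $G_1$ meets both parts. Each view is therefore known to at least one player, and we assign the site to that player. The players compute each $\pi_j$ by exchanging their partial sums in (5). The owner of the designated site then announces the answer. This takes $O(s(s+\log n))$ bits.

Deterministic protocols for equality of $r$-bit strings need at least $r$ bits [KN97]. Since $\log n\le\log m+s$, we get $s=\Omega(m)$. Finally, $s\le B^{O(d)}$. ∎

For constant $d$, the task remains impossible with the exact flow, $\Theta(\log m)$ scales, width and norms $m^{o(1)}$, and margin $2^{-m^{o(1)}}$.

### 6.2 Hardness without the Assumptions

**Theorem 6.2** (Hard instances). *Each of the following can be read from a $2^{-p}$-approximation of one output entry of an explicit $M$-bounded instance.*

- **Part 1.** *The value of a layered threshold circuit of depth $K$, width $m$ and fan-in $r$. Here $T=0$, $c=2(K+1)m$, $d=1$, $M=O(r)$, $p=2$, and $n$ is any multiple of $2^{K-1}$.*
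- **Part 2.** *The value of a monotone circuit of fan-in 2 with $N$ nodes, for large $N$. Here $K=1$, $T=N$, $c=d=16$, $M=N^{O(1)}$, $p=1$, and $n^2$ is any square divisible by $N$.*
- **Part 3.** *Whether one given vertex reaches another within $k$ steps in a directed graph on $m$ vertices. Here $K=1$, $T=k$, $c=2m$, $d=1$, $M=3$ and $p=O(k\log(2km))$.*

The proof is in Appendix B. The theorem has the following consequences.

**Scales.** By Part 1, the model of [CGK+25] with $c\le n$ and $K=\log n+1$ computes every function in $\mathsf{TC}^1$. So their depth bound $O(K)$ cannot be improved without reducing the depth of general threshold circuits. With $M=O(1)$, the model still computes all of $\mathsf{NC}^1$. Extending Part 1 of Theorem 5.9 to $c\le n$ would thus give $\mathsf{NC}^1$ constant-depth threshold circuits of quasi-polynomial size.

**Norms.** Monotone circuit value is $\mathsf P$-complete under logspace reductions [Gol77]. By Part 2, FlowAR is $\mathsf P$-hard when $M,T\le\mathrm{poly}(n)$.

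**Size.** In Part 2, pad $N$ to a power of 2 and take $n=2^{\lceil N^\epsilon\rceil}$. Then $M\le\mathrm{polylog}(n)$, and the instance can be generated in space $O(\log n)$. If Part 1 of Theorem 5.9 held in uniform $\mathsf{TC}^0$, Lemma 3.1 would put monotone circuit value in space $O(N^\epsilon)$ for every $\epsilon>0$. All of $\mathsf P$ would then lie in sublinear space, which would imply $\mathsf P\ne\mathsf{PSPACE}$.

**Width.** By Part 3, extending Theorem 5.8 to $c\le n$ would put reachability within polylogarithmic distance in $\mathsf{TC}^0$. To our knowledge, that is open.

## 7 Provably Efficient Criteria

**Theorem 7.1** (Almost quadratic time). *Let $B=\max\{M,K,c,p\}$ and $d\log B=o(\log n)$. Consider an $M$-bounded instance whose numbers have $n^{o(1)}$ bits, with any $T\le\infty$. Then $Y_K$ is computable to within $2^{-p}$ in deterministic time $n^{2+o(1)}$.*

*Proof.* Form the views and evaluate (5) for $j=1,\dots,s$ in order. Including the outputs, this takes $(s+1)n^2$ calls to $\mathcal A$. Each call costs $s^{O(1)}$, and $s=n^{o(1)}$. ∎

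The algorithm of [CGK+25] allows $d=O(\log n)$. It treats $K=O(1)$, $T=0$ and entries $o(\sqrt{\log n})$, and it assumes that layer normalization does not enlarge errors. Theorem 7.1 covers all scales, the exact flow and polylogarithmic entries when $d=o(\log n/\log\log n)$.

## 8 Conclusion

For bounded FlowAR models of limited width, neither the solver steps nor the scales force the circuit depth to grow. The steps can be removed at polynomial size, and all scales at quasi-polynomial size. Wide models and models with large weights can use scales and steps for sequential computation. We leave open whether polynomial size suffices for all $\log n+1$ scales when $M$ and $c$ are constants.

# Appendix

**Roadmap.** Section A proves the error bounds of Section 5.1. Section B constructs the instances of Theorem 6.2.

## A Supplementary Proof for Section 5

### A.1 Error Analysis of the Layers

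*Proof of Lemma 5.1.* The field is a composition of a fixed number of operations, each applied in parallel across positions. They are of five kinds:

1. affine maps of operator norm $O(M)$, including centering and averaging over channels;
2. entrywise products;
3. logits, which are bilinear and satisfy $|\langle X_uW_Q,X_wW_K\rangle|\le M^2\|X_u\|\|X_w\|$;
4. the map $y\mapsto y^{-1/2}$;
5. softmax averages.

For complex arguments, variances and inner products are taken without conjugation.

Fix a $2M$-regular state as the center. At the center, all intermediate values and the numbers $\|a_u\|_1$ and $\|b_w\|$ are $M^{O(1)}$. Let $H=M^{O(1)}$ be a power of 4 that exceeds this bound by at least 1.

**Parts 1 and 2.** Move the inputs of one operation from their central values by complex amounts of at most $1/(4M)$. We claim that the operation stays holomorphic and bounded by $M^{O(1)}$.

This is clear for kinds 1–3. For kind 4, we have $\operatorname{Re}y\ge1/(4M)$. For kind 5, let $\theta_w$ be the central softmax probabilities and $\eta_w$ the changes in the logits. The new weights are
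$$\frac{\theta_we^{\eta_w}}{\sum_{w'}\theta_{w'}e^{\eta_{w'}}}.$$
Since $|\eta_w|\le1/8$, the denominator is within $1/4$ of 1, and the moduli of the weights sum to at most 2. This proves the claim.

By Cauchy's estimate, each operation is $M^{O(1)}$-Lipschitz within $1/(8M)$ of its central inputs. Take $L$ to be a large enough power of $M$ and compose these bounds. On the ball of radius $1/L$, every intermediate value moves by at most $1/(16M)$. This gives Part 2. At an $M$-regular center, it keeps $\sigma_u^2+\kappa\ge1/(2M)$, which gives Part 1.

**Part 3.** We bound the error introduced at each operation.

- **Exponential.** For $|s|\le H$ and $g\ge11H$, the Taylor polynomial has relative error at most $e^{2H}H^{g+1}/(g+1)!\le2^{-g}$. It therefore equals $e^{s+s'}$ for some $|s'|\le2^{1-g}$. This is a change of logit, so the denominator stays nonzero.
- **Inverse square root.** The argument is within $1/(4M)$ of the interval $[1/(2M),H]$. Hence $|y/H-1|\le1-1/(4MH)$. The binomial coefficients $\binom{-1/2}{i}$ have modulus at most 1, so the error is at most $4MH\,e^{-g/(4MH)}$.
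- **Parameters.** Rounding toward zero preserves Part 1 of Definition 4.4. It changes each affine output and each logit by at most $M^{O(1)}2^{-g}$.
- **Moments.** We have $\sum_\nu|a_u^\nu|/\nu!\le e^H$. So the numerator and denominator of (1) change by at most $e^H2^{-g}$. At real points, the denominator is at least $e^{-H}/2$ and the quotient has norm at most $H$. For large $g$, the quotient changes by at most $4(H+1)e^{2H}2^{-g}$.

Fix any constant $C'$. If $L$ is a large enough power of $M$ and $g\ge Lj$, each of these errors is at most $2^{-j}M^{-C'}$. For large $C'$, all perturbed values stay within $1/(8M)$ of their central values. The Lipschitz bounds then give total error at most $2^{-j}$.

**Part 4.** The autoregressive step has no normalization, so every real input of norm at most $2M$ can serve as a center. Up-sampling has operator norm at most 16, and ReLU is 1-Lipschitz on the reals. The same argument gives the error bounds and a local Lipschitz bound. The set of inputs is convex, so the Lipschitz bound is global. ∎

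### A.2 Error Analysis of a Staged Run

*Proof of Lemma 5.2.* Put $\epsilon=2^{-q}$. Let $E_i$ be the maximum of $\epsilon$ and the errors in $Y_1,\dots,Y_i$. We prove by induction that every error at scale $i$ is at most $4^LE_{i-1}$. All errors are then at most
$$4^{LK}\epsilon=2^{-p-2L}\le\min\{2^{-p},1/(2L)\}.$$
This also keeps each step of the induction within the range of Lemma 5.1.

By Part 4 of that lemma, $\hat Y_i$ has error at most $2LE_{i-1}$. The initial state of the flow thus has error at most $3LE_{i-1}$. If $T=0$, Parts 1 and 2 show that this state is $2M$-regular and that $E_i\le4L^2E_{i-1}$.

Now let $T\ge1$. Let $x(t)$ be the exact trajectory, interpolated linearly if $T$ is finite. For $0\le l<T^*$, we claim that
$$\|x((l+1)h)-\Psi(x(lh))\|\le L^2h\epsilon.\tag{6}$$
If $T=T^*$, the left side is zero.

Otherwise $h=\epsilon$. The right derivative of $x$ at time $t$ is $v(x(t'))$, where $t-h\le t'\le t$ and $x(t')$ is $M$-regular. In particular, $x$ is $L$-Lipschitz. For $t\in[lh,(l+1)h)$, we have $\|x(t')-x(lh)\|\le Lh\le1/(2L)$, and so $\|v(x(t'))-v(x(lh))\|\le L^2h$. Integration gives (6). In both cases, $x(lh)$ is within $1/(2L)$ of an $M$-regular state.

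Let $y_l$ be the computed state at the block boundaries, extended inside each block by exact applications of $\Psi$. Then $y_{l+1}=\Psi(y_l)+e_l$ with $\sum_l\|e_l\|\le24L^2\epsilon$. As long as $\|y_l-x(lh)\|\le1/(2L)$, Lemma 5.1 shows that $y_l$ is $2M$-regular and that
$$\|y_{l+1}-x((l+1)h)\|\le(1+Lh)\|y_l-x(lh)\|+\|e_l\|+L^2h\epsilon.$$
By induction on $l$, every error is at most $e^L(3L+25L^2)E_{i-1}$. This is at most $4^LE_{i-1}$ because $L\ge30$. ∎

### A.3 Error Analysis of Extrapolation

*Proof of Lemma 5.3.* Write $x_l(z)=\sum_jA_j(l)z^j$.

**Step 1: $A_j(l)$ is a polynomial in $l$ of degree at most $j$.** We have $A_0(l)=x$. For $j\ge1$,
$$A_j(l+1)-A_j(l)=h\,[z^{j-1}]\,\hat v\Big(x+\sum_{i\ge1}A_i(l)z^i\Big).$$
The right side is a fixed linear combination of products of entries of the $A_i(l)$, with indices summing to $j-1$. By induction it has degree at most $j-1$ in $l$. Summing over $l$ proves the claim. Thus $P$ has degree at most $D$, and Lagrange interpolation gives $P(k)=\sum_l\lambda_lP(l)$.

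**Step 2: truncation.** Let $1\le l\le k$ and $|z|\le12k/l$. Each step moves the state by at most $|z|hL\le1/(lL)$. So the first $l$ steps stay within $1/L$ of $x$, and $x_l$ is holomorphic on this disc. Cauchy's coefficient bound gives $\|A_j(l)\|\le(l/(12k))^j$ for $j\ge1$. Hence
$$\|x_l(1)-P(l)\|\le2\Big(\frac{l}{12k}\Big)^{D+1}.\tag{7}$$
This also holds for $l=0$. Taking $l=k$ proves Part 1.

**Step 3: extrapolation.** For $k\ge D$, we have $|\lambda_l|\le k^D/(l!\,(D-l)!)$. Therefore
$$\sum_l|\lambda_l|\le\frac{(2k)^D}{D!}\le\Big(\frac{2ek}{D}\Big)^D.$$
By (7), the error in Part 2 is at most
$$2\cdot12^{-D-1}+\Big(\frac{2ek}{D}\Big)^D\cdot2\Big(\frac{D}{12k}\Big)^{D+1}\le\frac{12^{-D}+(e/6)^D}{6}\le2^{-D}.$$
∎

## B Supplementary Proof for Section 6

We prove the three parts of Theorem 6.2. Parameters and inputs that are not specified are zero. For even $c$, let $\omega=(1,-1,\dots,1,-1)$. When $\kappa=0$ and $s\ne0$, we have $\mathsf{LN}(s\omega)=\operatorname{sgn}(s)\,\omega$.

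### B.1 One Circuit Layer per Scale

*Proof of Part 1.* Reserve disjoint groups of $m$ channels, numbered $0,\dots,K$. Every token of $Z_{\rm init}$ holds the input in group 0. Take $\rho(0)=1$, so that up-sampling copies tokens. We maintain that every token of $Y_i$ holds layer $i$ of the circuit in group $i$ and is zero elsewhere.

Since $W_Q=0$, attention averages the tokens of $Z_i$. Group $i-1$ is nonzero only on $G_i$. Let $W_V$ keep this group and multiply it by $\sum_{j\le i}|G_j|/|G_i|\le4/3$. This recovers layer $i-1$ exactly.

Each gate outputs 1 exactly when some integer affine form $\ell$ of its inputs is at least 1. Its value is thus $\mathrm{ReLU}(\ell)-\mathrm{ReLU}(\ell-1)$. With $2m\le c$ hidden units, the feed-forward layer writes layer $i$ into group $i$.

In the flow layer, take $t_i=0$ and noise tokens $\omega$. Set $\alpha_1=\gamma_1=b_4=\mathbf 1$ and $W_V=I$. Both normalizations then see $\omega$, which has variance 1. Since $W_4=0$, the output is $\alpha_2$. Let $\alpha_2$ be the projection of $\hat Y_i$ onto group $i$. All column sums and biases are $O(r)$. ∎

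### B.2 One Circuit Layer per Euler Step

*Proof of Part 2.* We may assume that the two inputs of each gate are distinct, and that the circuit has two unused constant nodes, one false and one true. An AND gate is the majority of its inputs and the false node. An OR gate is the majority of its inputs and the true node. Let $S_j$ be this set of three nodes for a gate $j$, and let $S_j=\{j\}$ for an input or constant node.

Assign $n^2/N$ positions to each node $j\in[N]$. Equal replication does not change attention, so we argue with one token per node.

Let $\mathbf e_j=(1,j,\dots,j^6)$, and let $\mathbf a_j\in\mathbb Z^7$ be the coefficient vector of $-\prod_{i\in S_j}(y-i)^2$. Then $\langle\mathbf a_j,\mathbf e_i\rangle$ is 0 for $i\in S_j$ and at most $-1$ otherwise. The initial token of node $j$ is $(\mathbf a_j,\mathbf e_j,0,0)$.

In the autoregressive step, take $W_V=I$ and logits $-N(j-i)^2$, which are bilinear in $\mathbf e_j$ and $\mathbf e_i$. Then $\hat Y$ is within $N^{O(1)}e^{-N}$ of $Z_{\rm init}$, and its last two channels are zero.

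We maintain flow tokens $F_j=s_j\omega$ with $s_j$ an odd integer. Initially $s_j=1$ for true inputs and the true constant, and $s_j=-1$ otherwise.

Set $\beta_1=\hat Y$. This is a linear function of $\hat Y+t\mathbf 1$, obtained by subtracting channel 16 from every channel. Let $\gamma_1$ be the 15th unit vector. Channel 15 of the attention input is then $\operatorname{sgn}(s_j)$.

Use $N$ times channels 1–7 as the query and channels 8–14 as the key. Use channel 15 times $\omega$ as the value. Attention returns $\theta_j\omega$, where
$$\theta_j=\operatorname{avg}_{i\in S_j}\operatorname{sgn}(s_i)+o(1).$$
For large $N$, we have $|\theta_j|\ge1/4$, and $\theta_j$ has the sign of the majority.

Set $\alpha_1=\alpha_2=\gamma_2=\mathbf 1$, $W_4=NI$ and $b_4=N\omega$. With $T=N$, an Euler step is exactly
$$s_j\leftarrow s_j+1+\operatorname{sgn}(\theta_j).$$
By induction, false nodes stay at $-1$, and a true node of depth $l$ has $s_j\ge1$ from step $l$ on. The sign of the output node's token gives the answer. All weights and activations are $N^{O(1)}$, and all variances are at least $1/16$. ∎

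### B.3 Reachability at High Accuracy

*Proof of Part 3.* Let $A$ be the adjacency matrix. In the flow layer take $\kappa=1$, $W_V=I$, $W_4=\operatorname{diag}(A,A)/m$ and $\alpha_1=\alpha_2=\gamma_1=\gamma_2=\mathbf 1$. Every noise token is $(y_0,-y_0)$, where $y_0$ is the indicator vector of the source.

All tokens stay equal and have mean zero. Each normalization therefore multiplies by the scalar $(1+\sigma^2)^{-1/2}\le1$. After $l$ steps every token is $(y_l,-y_l)$, where
$$y_{l+1}=y_l+\frac{\theta_l}{km}\,y_lA,\qquad 0<\theta_l\le1.$$
Thus $y_l\ge0$ and $\|y_l\|\le(1+1/k)^k<e$. Since $1+e^2<9$, each normalization factor is at least $1/3$, and so $\theta_l\ge1/9$.

The target entry of $y_k$ is zero if the target cannot be reached within $k$ steps. Otherwise it is at least $(9km)^{-k}$. Accuracy $p=O(k\log(2km))$ separates the two cases. ∎
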